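# Tight Competitive Ratios for Truthful Online Auctions with Unknown Non-increasing Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers $k$ copies of a data product to $n$ buyers who arrive in random order, and must answer each bid at once. The product loses value over time, and the seller does not know how. We determine, up to constant factors, the best revenue competitive ratio against the offline Vickrey auction. Mechanisms must be truthful: whatever the others bid, neither misreporting nor delaying raises a buyer's expected utility. We assume that values are non-increasing in time and fall by at most a known constant factor between the first two arrivals. For one copy, the optimal ratio is $\Theta(\log n\log\log n)$ if the buyers share one unknown discount function, and $\Theta(\log^2 n)$ if each buyer has his own. For $2\le k<n$ copies, it is $\Theta\big(L/\log(1+\min\{k,L\})\big)$ in both models, where $L=\log(2n/k)$. For non-increasing values, this answers the questions of Xue and Li on unknown discounts, heterogeneous discounts and multiple copies.

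## 1 Introduction

A data product is usually worth most when it is fresh and when few parties hold it. Xue and Li [1] turned these two features into an auction problem. A seller has one copy, and $n$ buyers arrive in random order. A buyer with initial value $v$ who arrives at time $t$ values the copy at $v\,d(t)$. The seller answers each bid immediately, buyers may lie or delay, and revenue is compared with that of the offline Vickrey auction.

The prior-free mechanisms of [1] group arrival times into classes of similar discount, so they need to know $d$. For non-increasing $d$, their ratio is $O(\log n)$ when the classes have comparable sizes and the two largest values are polynomially related. It is $O(n\log n)$ when each class merely has two buyers. That paper ends by asking for mechanisms in three further settings:

- **Unknown discount:** the seller sees bids but does not know $d$.
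- **Heterogeneous discounts:** each buyer's value decays in its own way.
- **Multiple copies:** the product may be sold to $k\ge2$ buyers.

We solve all three for non-increasing values. Our one other restriction on the values corresponds to the condition in [1] that the first class has two buyers. For one copy, dropping either restriction makes the ratio infinite. With $L=\log(2n/k)$, the optimal ratios of mechanisms that are truthful in expectation are as follows.

| | Common unknown discount | Heterogeneous unknown discounts |
|---|---|---|
| $k=1$ | $\Theta(\log n\log\log n)$ | $\Theta(\log^2 n)$ |
| $2\le k<n$ | $\Theta\big(L/\log(1+\min\{k,L\})\big)$ | $\Theta\big(L/\log(1+\min\{k,L\})\big)$ |

Thus heterogeneity matters only for an exclusive sale. The ratio drops to $\Theta(\log n)$ with two copies, and to $\Theta(\log n/\log\log n)$ when $\log n\le k\le\sqrt n$.

Each one-copy ratio is a product of two losses. To discourage delay, the seller must offer early buyers at least the winning chance that it offers later ones. The early bids can set $\Theta(\log n)$ records, which limits this chance to $O(1/\log n)$. In addition, when the highest bid comes first, the seller must guess how far below it the second highest will lie. There are $\Theta(\log n)$ scales to guess from with heterogeneous discounts. With a common discount, only $\Theta(\log\log n)$ of them remain hard.

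Our upper bounds also apply when $d$ is known. They therefore contradict the $\Omega(n)$ lower bound stated at the end of [1, §4.1]. That argument assumes that a truthful seller cannot collect a constant fraction of the second-highest bid when it arrives after the highest. A price set below the running maximum can do so.

Section 2 reviews related work and Section 3 defines the model. Section 4 proves the lower bounds, Section 5 gives the mechanisms, and Section 6 concludes.

## 2 Related Work

Without discounting, Hajiaghayi, Kleinberg and Parkes [3] gave constant-competitive online auctions for buyers with arrival and departure times, and Kleinberg [4] treated many copies. Buchbinder, Jain and Singh [5] used lotteries to remove the incentive to change position in the secretary problem.

Babaioff et al. [2] introduced the discounted secretary problem. For a known discount and the welfare objective, they proved bounds of $\Omega(\log n/\log\log n)$ and $O(\log n)$. Wu et al. [6] studied welfare with discounted values when copies are available in every time slot. Romano et al. [7] studied posted prices with a known discount and value range. Kim and Perchet [8] studied discounted i.i.d. prophet inequalities.

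An unknown discount can act as an unknown horizon, which causes logarithmic losses in stopping problems [9] and in resource allocation [10]. Our $k$-copy lower bound adapts the nested instances of [2], and its case $k\ge L$ is a discrete relative of the power-law instance in [10].

Our mechanisms use three familiar ideas. Rising prices remove the incentive to delay (Lavi and Nisan [11]). A random multiple of an observed bid can be a useful price (Fu et al. [12]). Systematic sampling rounds fractional allocations without loss (Madow [13]). The proofs below do not rely on results from these papers.

## 3 Trading Model and Problem Definition

### 3.1 Trading Model

There are $k$ copies and $n>k$ buyers, each wanting one copy. Buyer $i$ has a private value $a_i(t)\ge0$ at the $t$-th arrival time, which we call *position* $t$. In the **heterogeneous** model, these curves are arbitrary subject to two assumptions.

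**Assumption 1.** $a_i(1)\ge a_i(2)\ge\dots\ge a_i(n)$ for all $i$.

**Assumption 2.** $a_i(2)\ge a_i(1)/B$ for all $i$, where $B\ge1$ is a constant. We take $B$ to be a power of two.

In the **common** model, we also have $a_i(t)=v_i\,d(t)$ for a single function $d$.

The seller knows only $n$, $k$ and $B$. It sees the sequence of bids, without time stamps, and fixes each buyer's allocation and non-negative payment before the next bid. A *history* is a sequence of fewer than $n$ bids. If $b$ is bid after history $h$, let $x(h,b)$ be the bidder's probability of winning and $\mathrm{pay}(h,b)$ his expected payment. Both are taken over all the mechanism's coins, which buyers do not observe. Along any bid sequence, the winning probabilities sum to at most $k$.

### 3.2 Concepts of IR, IC and Truthfulness

Each buyer bids once. He may misreport, and he may let later buyers go first, so that he faces a longer history.

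**Definition 1.** Let $u(h,v)=v\,x(h,v)-\mathrm{pay}(h,v)$. A mechanism is **truthful** if $u(h,v)\ge0$ (IR) and
$$u(h,v)\ \ge\ v\,x(h',b)-\mathrm{pay}(h',b)\tag{IC}$$
for all $v,b\ge0$ and all histories $h,h'$ such that $h'$ equals or extends $h$.

The case $h'=h$ is value-truthfulness. The other cases formalize the semi-time-truthfulness of [1], in expectation over the coins and for arbitrary bids of the others. A buyer whose value falls while he waits gains even less from delay. Both models allow constant curves, so the condition is the same in both.

### 3.3 Adversary Model and Competitive Ratio

An oblivious adversary fixes the curves. The buyers then arrive in a uniformly random order $\pi$ and bid $r_t=a_{\pi(t)}(t)$. The Vickrey revenue is $\mathrm{Vic}=k\,E[r_{(k+1)}]$, where $r_{(j)}$ is the $j$-th highest bid. Let $\mathrm{Rev}$ be the mechanism's expected revenue. Its *competitive ratio* is the supremum of $\mathrm{Vic}/\mathrm{Rev}$ over instances with $\mathrm{Vic}>0$.

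Logarithms are binary, and hidden constants depend only on $B$.

**Theorem 1.** *Under Assumptions 1 and 2, the optimal competitive ratio of a truthful mechanism is:*

1. *$\Theta(\log^2n)$ for $k=1$ in the heterogeneous model;*
2. *$\Theta(\log n\log\log n)$ for $k=1$ in the common model;*
3. *$\Theta\big(L/\log(1+\min\{k,L\})\big)$ for $2\le k<n$ in either model, where $L=\log(2n/k)$.*

The lower bounds are Theorems 6–8, and the upper bounds are Theorems 14 and 16.

A *level* is a number $2^e$ with $e\in\mathbb Z$. Sums over $p$ always range over levels. We will use the following fact throughout.

**Lemma 2.** *Give each buyer a deadline in $\{0,\dots,n\}$. The events that buyers arrive by their deadlines are pairwise non-positively correlated. Hence their number $N$ satisfies $\operatorname{Var}N\le EN$ and $E[N(N-1)]\le(EN)^2$.*

*Proof.* Deadlines $\lambda\le\lambda'$ are both met with probability $\frac{\lambda(\lambda'-1)}{n(n-1)}\le\frac{\lambda\lambda'}{n^2}$. ∎

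## 4 Lower Bounds on Competitive Ratios

### 4.1 Consequences of Truthfulness

Fix a truthful mechanism, and let $Q(h)=\sup_b x(h,b)$ be the largest winning chance on offer after $h$.

**Lemma 3.**

*(a) $x(h,\cdot)$ is non-decreasing, and $Q(h')\le Q(h)$ whenever $h'$ extends $h$.*

*(b) $\sum_p \mathrm{pay}(h,p)/p\le 2Q(h)$.*

*Proof.* (a) Adding the IC constraints between two values gives monotonicity. IC also gives $vQ(h)\ge v\,x(h',b)-\mathrm{pay}(h',b)$. Divide by $v$ and let $v\to\infty$.

(b) Let $\delta_p=x(h,p)-x(h,p/2)$. By IC, $\mathrm{pay}(h,p)-\mathrm{pay}(h,p/2)\le p\,\delta_p$. By IR, $\mathrm{pay}(h,p)\to0$ as $p\to0$. Hence $\mathrm{pay}(h,p)\le\sum_{p'\le p}p'\delta_{p'}$. Dividing by $p$ and summing gives at most $2\sum_{p'}\delta_{p'}\le2Q(h)$. ∎

So a bid that is uniform over $W$ levels, and independent of the history, pays on average at most a $2Q(h)/W$ fraction of itself. The next lemma makes $Q(h)$ small.

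**Lemma 4 (Ladder).** *For every $W$ there are sets $C_1,\dots,C_n$, each of $W$ consecutive levels, with $\min C_{i+1}\ge n\max C_i$ and the following property. Let $h$ be a history with entries in these sets. Call an entry a* record *if it lies in a higher set than all earlier entries. If $h$ has $R\ge1$ records, then $Q(h)\le2k/R$.*

*Proof.* Only finitely many histories have all entries in $C_1\cup\dots\cup C_{i-1}$. By Lemma 3(a), we can place $C_i$ so high that $x(h_0,c)\ge Q(h_0)/2$ for each such history $h_0$ and each $c\in C_i$. Every record of $h$ then wins with probability at least $Q(h)/2$. These probabilities sum to at most $k$. ∎

**Proposition 5.** *Let $k=1$ and $n\ge4$. If either assumption is dropped, every truthful mechanism has infinite ratio, even in the common model.*

*Proof.* Give every buyer the value $y$. Take $d=(1,\varepsilon,0,\dots,0)$, which satisfies Assumption 1, or $d=(0,0,1,\varepsilon,0,\dots,0)$, which satisfies Assumption 2. Then $\mathrm{Vic}=\varepsilon y$. Draw $\varepsilon$ uniformly from $\{2^{-1},\dots,2^{-I}\}$ and, independently, $y$ from $W$ levels. By Lemma 3(b), the mean of $\mathrm{Rev}/\mathrm{Vic}$ is at most $2^{I+1}/W+2/I$. This can be made arbitrarily small. ∎

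### 4.2 Bounds for One Copy

Both constructions use the following setup. Let $k=1$, let $n$ be large, and put $m=\lfloor n^{1/2}\rfloor$ and $m_0=\lfloor n^{1/4}\rfloor$. Positions up to $m$ are *early* and the rest are *late*. Fix a ladder of width $W$.

Buyers are *ordinary* or *special*. Ordinary buyer $i$ has initial value $c_i$, uniform in $C_i$, and keeps it at all early positions. The special buyers' values involve two random levels. The scale $y$ is uniform on $W$ consecutive levels above $nW\max C_n$, and $\theta\in[1/n,1]$ is specified below. All draws are independent.

We measure money in *units* of $\theta y$. It suffices to bound Vic from below for every draw and Rev from above on average, since some draw is then a hard instance.

We let $W\to\infty$ with $n$ fixed, and call terms that vanish *negligible*. Bids of at most $\max C_n$ pay a negligible total. By Lemma 3(b), so does a bid of $y$ or $\theta y$ made after a history that does not depend on $y$.

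Let $Q_0=Q(r_1,\dots,r_{m_0})$ if the first $m_0$ buyers are ordinary, and $Q_0=1$ otherwise. Then $Q_0$ does not depend on the special values, and $Q(h)\le Q_0$ at every history $h$ faced by a special buyer. Conditional on any positions of the special buyers that all exceed $m_0$,
$$E[Q_0]=O(1/\log n).\tag{1}$$
To see this, write the number of records in the first $m_0$ positions as $1+X$. Here $X$ is a sum of independent indicators with mean $\mu=\sum_{t=2}^{m_0}1/t$. Thus
$$E\Big[\frac1{1+X}\Big]=\int_0^1E[z^X]\,dz\le\int_0^1e^{-\mu(1-z)}dz\le\frac1\mu,$$
and Lemma 4 gives (1).

**Theorem 6.** *For $k=1$ and heterogeneous discounts, every truthful mechanism has ratio $\Omega(\log^2n)$.*

*Proof.* Let $I=\lfloor(\log n)/8\rfloor$, and let $\theta$ be uniform in $\{2^{-1},\dots,2^{-I}\}$. Ordinary curves are constant. There are two special buyers. The *impatient* buyer has value $y$ when early and $\min C_1$ when late. The *patient* buyer always has value $\theta y$. So $\mathrm{Vic}\ge m/n$ units.

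Apart from negligible terms, there are two payments to bound.

**Case 1:** The impatient buyer is early and follows the patient one. This has probability at most $(m/n)^2$, and he pays at most $n^{1/8}$ units. The contribution is at most $(m/n)\,n^{-3/8}$.

**Case 2:** The patient buyer follows an early impatient buyer. His history does not depend on $\theta$, so he pays at most $2Q_0/I$ units on average over $\theta$. By (1), the contribution is at most
$$\frac2I\Big(\frac{m_0}n+\frac mn\cdot O\big(1/\log n\big)\Big).$$

The mean revenue is therefore $(m/n)\cdot O(1/\log^2n)$ units. ∎

With a common discount, a late bid can reveal the scale of a buyer's value. In the next construction, the random ordinary values hide this information.

**Theorem 7.** *For $k=1$ and a common unknown discount, every truthful mechanism has ratio $\Omega(\log n\log\log n)$.*

*Proof.* Put
$$I=\Big\lfloor\frac{\log\log n}4\Big\rfloor,\quad F=\Big\lfloor\frac{\log n}{16}\Big\rfloor,\quad G=\Big\lfloor\frac n{m\sqrt{\log n}}\Big\rfloor,\quad \eta=\frac{Gm}n=\Theta\Big(\frac1{\sqrt{\log n}}\Big).$$
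Draw $\theta$ uniformly from $\{2^{-1},\dots,2^{-I}\}$ and $\varepsilon$ uniformly from $\{2^{-F-1},\dots,2^{-2F}\}$. The discount is $1$ at early positions and $\varepsilon$ at late ones.

The special buyers are one *leader* with initial value $\theta y/\varepsilon\ge y$, and $G$ *followers* with initial value $y$. The leader always bids at least $\theta y$. By Lemma 2, some follower is early with probability at least $\eta-\eta^2/2$. Hence $\mathrm{Vic}\ge\eta/2$ units.

We first remove two rare events. The leader is early with probability $m/n$, and the revenue is then at most $1/\varepsilon\le n^{1/8}$ units. Some follower is among the first $m_0$ buyers with probability $O(n^{-1/4})$, and with a late leader the revenue is then at most $2^I$ units. Both events contribute $n^{-\Omega(1)}$.

Outside these events (1) applies, and the special buyers' payments fall into five cases.

**Case 1: late followers.** Together they pay at most $\varepsilon/\theta\le2^{I-F}=n^{-\Omega(1)}$ units.

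**Case 2: the first early follower.** His history does not depend on $y$, so his payment is negligible.

**Case 3: the other early followers.** Their expected number is at most $\eta^2$, by Lemma 2. Each pays at most $2^IQ_0$ units. They contribute $O(2^I\eta^2/\log n)=O(\eta/\log^{5/4}n)$.

**Case 4: the leader, when some follower is early.** This has probability at most $\eta$. He bids $\theta y$, and his history does not depend on $\theta$. By Lemma 3(b) and (1), he contributes $O\big(\eta/(I\log n)\big)$.

**Case 5: the leader, when no follower is early.** Fix the order and $\theta$, and put $y'=\varepsilon y$. His history consists of early ordinary bids $c_i$, late ordinary bids $\varepsilon c_i$, and copies of $y'$. His bid is $b=\theta y'/\varepsilon$. His payment in units is $\mathrm{pay}(h,b)/b\in[0,1]$.

Given $\varepsilon$, the variables $y'$ and $\varepsilon c_i$ are independent and uniform on windows of $W$ levels, each shifted by at most $2F$ steps. Undoing these shifts changes the joint law by $O(nF/W)$ in total variation, which is negligible.

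Under the new law, the history is independent of $\varepsilon$, while $b$ ranges over $F$ levels as $\varepsilon$ varies. By Lemma 3(b) and (1), the contribution is $O\big(1/(F\log n)\big)=O(\eta/\log^{3/2}n)$.

The mean revenue is therefore $O\big(\eta/(\log n\log\log n)\big)$ units. ∎

### 4.3 Bound for Multiple Copies

**Theorem 8.** *For $1\le k<n$ and a common unknown discount, every truthful mechanism has ratio $\Omega\big(L/\log(1+\min\{k,L\})\big)$.*

*Proof.* Let $\sigma=\min\{k,\lceil L\rceil\}$, $\lambda=(\sigma+1)^2$ and $n_s=16k\lambda^s$. Let $\hat s$ be the number of integers $s\ge1$ with $n_s\le n$. Then $\hat s\le L$ and $L/\log\lambda=O(\hat s+1)$. Equal constant values show that the ratio is at least $1$. So it suffices to prove a bound of $\Omega(\hat s)$ when $\hat s\ge1$.

Choose nested sets of buyers $G_0\supset\dots\supset G_{\hat s}$ with $|G_s|=\lfloor n/\lambda^s\rfloor$, and put $G_{\hat s+1}=\emptyset$. Buyers in $G_s\setminus G_{s+1}$ have *grade* $s$ and value $c_s$. The values $c_0<\dots<c_{\hat s}$ are chosen below.

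In the run with no discount, let $X_s$ be the total winning probability of the grade-$s$ buyers in the first $n_s$ positions. Since $\sum_sX_s\le k$, we can fix $s>\hat s/2$ with $EX_s\le2k/\hat s$.

Now let the discount be $1$ up to position $n_s$. After that, make it so small that the remaining buyers pay at most $kc_s/n$ in total. Let $N$ count the members of $G_s$ in the first $n_s$ positions. Then $8k\le EN\le16k$. Lemma 2 and Chebyshev's inequality give $\Pr[N>k]\ge1/2$. Hence $\mathrm{Vic}\ge kc_s/2$, even if all values are capped at $c_s$.

**Case 1: $k\ge L$.** Here $\sigma\ge\hat s$. Take $c_j=(\sigma+1)^j$. By IR,
$$\mathrm{Rev}\le c_sEX_s+kc_{s-1}+\sum_{j>s}16k\lambda^{s-j}c_j+\frac{kc_s}n=O(kc_s/\hat s).$$

**Case 2: $k<L$.** Here $\lambda=(k+1)^2$. Take the $c_j$ from a ladder of width one, and cap all values at $c_s$. Lower grades pay at most $kc_s/n$ in total. Let $Y$ be the total winning probability of the members of $G_s$ in the first $n_s$ positions. It remains to show that $EY=O(k/\hat s)$.

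Let $N^+$ count the members of $G_{s+1}$ in these positions. If $N^+=0$, the cap changes none of the first $n_s$ bids, so $Y=X_s$.

Let $R$ count the grades $j<s$ for which the first member of $G_j$ to arrive is not in $G_{j+1}$. The event for $j$ is independent of the relative order within $G_{j+1}$, so these events are independent. Each has probability at least $1/2$. Chebyshev's inequality gives $\Pr[R<s/4]\le4/s$.

Each such grade gives a record before the first member of $G_s$ arrives. If $R\ge s/4$, Lemmas 3(a) and 4 show that every member of $G_s$ wins with probability at most $8k/s$. Therefore
$$Y\le X_s+\frac{8k}s\,NN^++k\cdot\mathbf 1[R<s/4].$$
By Lemma 2, $E[NN^+]\le EN^+(1+EN)\le(16k/\lambda)(17k)=O(1)$. So $EY=O(k/\hat s)$. ∎

## 5 Online Truthful Mechanism Design

### 5.1 Rising-Price Lotteries

**Key idea:** With a small probability, offer each buyer a random price that never falls over time. Prices depend only on order statistics of the earlier bids, so no discount has to be estimated.

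A *price rule* is a random function $P(h)\ge0$ with $P(h)\le P(h')$ whenever $h'$ extends $h$. The *load* of a bid sequence is
$$Z(b_1,\dots,b_t)=\sum_{s\le t}\Pr[P(b_1,\dots,b_{s-1})<b_s].$$
This is a deterministic function of the bids.

> **Rising-price lottery** with rule $P$ and parameter $\Lambda$.
>
> 1. Set the *rate* $q=\min\{1/2,\ k/(8\Lambda)\}$, and draw $U$ uniformly from $[0,1)$.
> 2. The sale is *open* at $h$ if $qZ(h)\le k/2$. If it is open, put $x(h,b)=q\Pr[P(h)<b]$ and $\mathrm{pay}(h,b)=q\,E\big[P(h)\mathbf 1[P(h)<b]\big]$. Otherwise put both equal to zero.
> 3. Let $X_t$ be the sum of $x$ over the first $t$ bids. Bidder $t$ wins if $[X_{t-1},X_t)$ meets $U+\mathbb Z$. A winner is charged $\mathrm{pay}/x$.

**Lemma 9.** *Every rising-price lottery sells at most $k$ copies and is truthful. The same holds for any mixture of them.*

*Proof.* We have $X_n\le k/2+q\le k$, so at most $k$ bidders win. Each wins with probability $x(h,b)$ and is charged at most his bid.

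Suppose $h'$ equals or extends $h$. If $h'$ is closed, bidding there gives utility zero. If $h'$ is open, so is $h$, and any bid at $h'$ gives utility at most
$$qE[(v-P(h'))^+]\le qE[(v-P(h))^+]=u(h,v).$$
IR and IC are linear, so they hold for mixtures. ∎

Let $S(y)$ be the expected quantity sold at prices above $y$. With $h_t=(r_1,\dots,r_{t-1})$,
$$S(y)=q\,E\sum_t\mathbf 1[h_t\text{ is open}]\,\Pr[y<P(h_t)<r_t].$$
Every $z\ge0$ satisfies $z\le\sum_{p<z}p\le2z$. Writing $N_p$ for the number of bids above $p$, we get
$$\mathrm{Rev}\ge\frac12\sum_pp\,S(p),\qquad \mathrm{Vic}\le k\sum_pp\Pr[N_p\ge k+1].\tag{2}$$

Let $T_j(h)$ be the $j$-th highest entry of $h$, or zero if there is none. The next lemma controls the load.

**Lemma 10.** *Under Assumption 1, $\Pr[r_t>T_j(r_1,\dots,r_s)]\le j/(s+1)$ for $s<t$.*

*Proof.* Condition on the set of buyers at positions $1,\dots,s,t$. The buyer at $t$ is uniform in this set. Each other member $i$ bids at least $a_i(t)$. So the event requires that fewer than $j$ other members have a value at position $t$ at least as large as his. At most $j$ members have this property. ∎

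### 5.2 Bounding the Vickrey Revenue

View the instance as a table with a row for each buyer and a column for each position. Cell $(i,t)$ has value $a_i(t)$, and it is *hit* if $\pi(t)=i$. Let $D_p$ be the set of cells with value above $p$. Each row of $D_p$ is an initial segment, so Lemma 2 applies to its hits.

Let $n\,\omega(p)$ be the length of a longest row of $D_p$. Let $n\,\nu(p)$ be the total length of all other rows. The function $\nu$ is non-increasing. Define
$$f_m(p)=\min\{\nu(p)/m,\,1\}^2,\qquad\Phi_m=\sum_pp\,f_m(p).$$
The quantity $\Phi_m$ is finite and non-increasing in $m$.

**Lemma 11.** *For $k\ge2$, $\mathrm{Vic}\le2k\,\Phi_k$. Also, for every level $p$,*
$$\Pr[N_p\ge2]\le f_1(p)+\omega(p)\min\{\nu(p),1\}.$$

*Proof.* Let $N'$ count the hits outside a longest row of $D_p$. For $k\ge2$, Lemma 2 gives
$$\Pr[N_p\ge k+1]\le\Pr[N'\ge k]\le\min\Big\{1,\frac{\nu(p)^2}{k(k-1)}\Big\}\le2f_k(p).$$
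Now apply (2). For the second claim, a union bound over pairs of rows gives $\Pr[N_p\ge2]\le\min\{1,\ \nu(p)^2/2+\omega(p)\nu(p)\}$. ∎

The term containing $\omega$ appears only for one copy. It is the source of the extra factors in that case.

### 5.3 The Anchor Mechanism

**Key idea:** Take one of the highest earlier bids as an *anchor*, and price at a multiple of it.

> **Mechanism $M_A(m,\xi)$**, for an integer $1\le m\le k$ and a random multiplier $\xi>0$.
>
> Let $K=50m$, and let $\ell$ be uniform in $\{1,\dots,K\}$ and independent of $\xi$. Run the lottery with
> $$P(h)=\max\{T_K(h),\ \xi\,T_\ell(h)\},\qquad\Lambda=2+\sum_{t\le n}\min\{1,K/t\}.$$

Note that $\Lambda=O(m\log(2n/m))$. The revenue analysis reduces to counting pairs of cells.

**Lemma 12.** *Let $D$ consist of the cells of $D_p$ in the first $\tau$ columns, for some $\tau$. Let $A$ be a set of cells with values in an interval $J=(z,z']$, where $z'\ge p$, and suppose $|D\cup A|\le4mn$. Let $\Pi$ count the pairs $((i,s),(j,t))\in A\times D$ with $i\ne j$ and $s<t$. If $\Pr[y<\xi a\le p]\ge w$ for every $a\in J$, then*
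$$S(y)\ge\frac{q\,w\,\Pi}{100\,m\,n^2}.$$

*Proof.* Call position $t$ *clear* if the sale is open there and fewer than $K$ cells of $D\cup A$ were hit earlier.

Suppose $t$ is clear, its hit lies in $D$, and $e$ cells of $A$ were hit earlier. Every earlier bid above $p$ is a hit in $D$, so $T_K\le p$. The earlier bids above $z'$ are hits in $D\setminus A$, so there are fewer than $K-e$ of them. Hence at least $e$ of $T_1,\dots,T_K$ lie in $J$. The price is then in $(y,p]$ with probability at least $we/K$, and $r_t>p$. Summing over $t$,
$$S(y)\ge\frac{qw}K\sum_{\text{pairs}}\Pr[\text{both cells are hit and $t$ is clear}].$$

Both cells of a pair are hit with probability at least $1/n^2$. Condition on this. Deleting their rows and columns leaves an instance that satisfies Assumption 1, in uniformly random order.

Deleting bids can only lower $T_K$. So Lemma 10, applied to the smaller instance, bounds the conditional expected load by $\Lambda$. By Markov's inequality, the sale closes with probability at most $1/4$.

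Each other cell is hit with conditional probability at most $3/n$. So $48m$ or more other cells of $D\cup A$ are hit with probability at most $1/4$. Thus $t$ is clear with conditional probability at least $1/2$. ∎

Let $\bar D_p$ be the part of $D_p$ in the first $\tau$ columns, with $\tau\le n$ as large as possible subject to $|\bar D_p|\le4mn$. Then
$$\bar D_p=D_p\quad\text{or}\quad|\bar D_p|>(4m-1)n.\tag{3}$$

**Lemma 13.** *Let $\xi_0=2^{-12}/B$. If $\Pr[\xi=\xi_0]\ge1/4$, then $M_A(m,\xi)$ has $\mathrm{Rev}=\Omega(q\,m\,\Phi_m)$.*

*Proof.* Call $p$ *good* if $\nu(p)>0$ and $\nu(2^{12}p)\le\min\{\nu(p),m\}/40$. Every other level has $f_m(p)\le1600f_m(2^{12}p)$. These levels contribute at most $1600\cdot2^{-12}\Phi_m$ to $\Phi_m$, so the good levels contribute at least $\Phi_m/2$.

Fix a good level $p$. Let $D=\bar D_{p/B}$ and $A=D\setminus D_{2^{12}p}$. We claim that
$$\Pi\ge n^2m^2f_m(p)/20.\tag{4}$$

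Discard the rows of $D$ of length at most one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the remaining lengths, and put $u=\sum_{i\ge2}\lambda_i$. If $D=D_{p/B}$, then by Assumption 2 every cell of $D_p$ survives, so $u\ge n\nu(p)$. Otherwise (3) gives $u>(4m-1)n-2n\ge mn$. In both cases $u\ge n\min\{\nu(p),m\}$.

Shorten the longest row to length $\lambda_2$, leaving at most $2u$ cells. Let $i^*$ be a buyer with a longest row in $D_{2^{12}p}$. Let $\Pi_0$ count the pairs of remaining cells, in distinct rows and columns, whose earlier cell is not in row $i^*$. We bound $\Pi_0$ in two ways.

- One of the two longest rows is not row $i^*$. So $\Pi_0\ge\binom{\lambda_2}2\ge\lambda_2^2/4$.
- Two rows other than $i^*$, of lengths $\lambda,\lambda'\ge2$, give $\lambda\lambda'-\min\{\lambda,\lambda'\}\ge\lambda\lambda'/2$ pairs. The sorted lengths of these rows dominate $\lambda_2,\lambda_3,\dots$. So $\Pi_0\ge e/2$, where $e=\sum_{2\le i<j}\lambda_i\lambda_j$.

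Since $\lambda_i^2\le\lambda_{i-1}\lambda_i$ for $i\ge3$, we get $u^2\le\lambda_2^2+3e\le10\,\Pi_0$.

Outside row $i^*$, the set $D_{2^{12}p}$ has at most $u/40$ cells. They are the earlier cell in at most $u^2/20$ of the counted pairs. Hence $\Pi\ge u^2/10-u^2/20$, which proves (4).

Apply Lemma 12 at level $p/B$, with $J=(p/B,\,2^{12}p]$ and $w=1/4$. It gives $S(\xi_0p/B)=\Omega(q\,m\,f_m(p))$. Summing over the good levels in (2) proves the lemma. ∎

### 5.4 Mechanism for One Copy

**Key idea:** Mix four multipliers. A fixed markdown collects $\Phi_1$, two random guesses cover the $\omega$ term, and a heavy-tailed markup handles a buyer far above all the others.

> **Mechanism $M_{\rm one}$.** Let $\Gamma=8B^2n^5$, and let $\Delta$ be the least power of two above $\log n$. Run $M_A(1,\xi)$, where $\xi$ is drawn from each of the following with probability $1/4$.
>
> 1. *Fixed:* $\xi=\xi_0$.
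> 2. *Narrow:* $\xi=2^{-e}$, with $e$ uniform in $\{1,\dots,\log\Delta\}$.
> 3. *Wide:* $\xi=2^e$, with $e$ uniform on the integers with $|e|\le1+\log\Gamma$.
> 4. *Heavy:* $\xi=2^e$, where each $e\ge1$ has probability $1/(e(e+1))$.

The rate is $q=\Theta(1/\log n)$. For every $a\in(p/\Gamma,\Gamma p]$, the wide multiplier gives
$$\Pr[p/2<\xi a\le p]=\Omega(1/\log n).\tag{5}$$

**Theorem 14.** *Under Assumptions 1 and 2, $M_{\rm one}$ is truthful and $O(\log^2n)$-competitive. On instances with a common discount, it is $O(\log n\log\log n)$-competitive.*

*Proof.* Truthfulness is Lemma 9. Let buyers 1 and 2 have the two largest initial values, $\alpha=a_1(1)\ge\beta=a_2(1)$. We may assume $\beta>0$. With probability at least $1/n^2$, buyer 2 arrives first and buyer 1 second. Hence $\beta/(Bn^2)\le\mathrm{Vic}\le\beta$.

**One buyer far above the rest.** Suppose $\alpha\ge2Bn^3\beta$. Let $e$ be the largest integer with $2^e\beta<\alpha/B$, so that $2^e\ge n^3$. In the order just described, the sale is open at position 2, and buyer 1 bids above the price $2^e\beta$. The heavy multiplier gives
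$$\mathrm{Rev}=\Omega\Big(\frac{q\,2^e\beta}{n^2e^2}\Big)=\Omega(q\beta)=\Omega(\mathrm{Vic}/\log n).$$

From now on, assume $\alpha<2Bn^3\beta$. Call $p$ *relevant* if $\beta/(4Bn^2)<p<\beta$. Lower levels sum to at most $\mathrm{Vic}/2$, and higher levels have $N_p\le1$. By (2),
$$\mathrm{Vic}\le2\sum_{p\text{ relevant}}p\Pr[N_p\ge2].\tag{6}$$
Every relevant level has $\alpha<\Gamma p$.

**Heterogeneous discounts.** For relevant $p$, apply Lemma 12 with $A=D=\bar D_p$ and $J=(p,\Gamma p]$.

If $D=D_p$, then $\Pi=n(n-1)\,E\binom{N_p}2\ge n(n-1)\Pr[N_p\ge2]$. Otherwise $|D|>3n$ by (3). Each cell shares a row or column with fewer than $2n$ cells, so $\Pi\ge|D|(|D|-2n)/2\ge n^2$.

In both cases (5) gives $S(p/2)=\Omega(q\Pr[N_p\ge2]/\log n)$. By (2) and (6), $\mathrm{Rev}=\Omega(\mathrm{Vic}/\log^2n)$.

**Common discount.** Buyer 1 now has a longest row at every level. Lemma 13 gives $\Phi_1=O(\mathrm{Rev}/q)$. By (6) and Lemma 11, it suffices to prove
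$$\sum_{p\text{ relevant}}p\,\omega(p)\min\{\nu(p),1\}=O\big(\mathrm{Rev}\cdot\log\log n/q\big).\tag{7}$$
Write $\omega=\omega(p)$ and $\nu=\nu(p)$, and assume $\nu>0$. We split the levels into four cases. In the last three, $\nu\le1/2$ and $|D_p|\le2n$, and we take $D=D_p$.

**Case 1:** $\omega<2\nu$. Then $\omega\min\{\nu,1\}\le2f_1(p)$, so these levels contribute at most $2\Phi_1$.

**Case 2:** $2\nu\le\omega\le\Delta\nu$ and $\nu(\Delta p)>\nu/2$. Then $p\,\omega\nu\le4\Delta p\,f_1(\Delta p)$, so these levels contribute at most $4\Phi_1$.

**Case 3:** $2\nu\le\omega\le\Delta\nu$ and $\nu(\Delta p)\le\nu/2$. Let $A$ consist of the cells of $D_p\setminus D_{\Delta p}$ outside row 1. There are at least $n\nu/2$ of them. Each lies in a column numbered at most $n\nu\le n\omega/2$, so it precedes at least $n\omega/2$ cells of row 1 in $D$. Thus $\Pi\ge n^2\omega\nu/4$.

The narrow multiplier maps any $a\in(p,\Delta p]$ into $(p/2,p]$ with probability $1/\log\Delta$. Lemma 12 gives $S(p/2)=\Omega(q\,\omega\nu/\log\log n)$.

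**Case 4:** $\omega>\Delta\nu$. Since $\nu\ge1/n$, we have $n\omega\ge2$. Let $A$ be the first $n\omega$ cells of row 2 of the table. Because the discount is common, their values are $\beta/\alpha$ times those of row 1. They therefore lie in $(p/\Gamma,\Gamma p]$.

Also $|D\cup A|\le3n$ and $\Pi\ge\binom{n\omega}2\ge n^2\omega^2/4$. Lemma 12 and (5) give
$$S(p/2)=\Omega(q\,\omega^2/\log n)=\Omega(q\,\omega\nu).$$

Summing Cases 3 and 4 by means of (2), and adding Cases 1 and 2, proves (7). ∎

### 5.5 Mechanism for Multiple Copies

For $k\ge2$, Lemmas 11 and 13 already show that $M_A(k,\xi_0)$ is $O(L)$-competitive. It remains to gain the factor $\log(1+\min\{k,L\})$.

**Key idea:** Tie the price to the $\ell$-th highest bid, with $\ell$ much smaller than the number $m$ of buyers we aim to serve. The load then grows by only $O(m)$ while time grows by a factor of $m/\ell$. This rule earns little only when the $\ell$-th bid is much higher than the $m$-th, and then it pays to aim at $\ell$ buyers instead.

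Let $z^\uparrow$ be the least level that is at least $z$, with $0^\uparrow=0$.

> **Band mechanism $M_B(m,\ell)$**, for powers of two with $\ell\ge2$ and $512\,\ell\le m\le k$.
>
> Run the lottery with
> $$P(h)=\max\{T_m(h)^\uparrow,\ 2^{-17}T_\ell(h)\},\qquad\Lambda=20m\Big(1+\frac{\log(n/m)}{\log(m/\ell)}\Big).$$

**Lemma 15.** *$M_B(m,\ell)$ has $\mathrm{Rev}=\Omega\big(q\,m\,(\Phi_m-\Phi_\ell/4)^+\big)$.*

*Proof.* **Load.** The load counts the bids that exceed their prices. The first $m$ positions contribute at most $m$. Put $\lambda=m/\ell$, and cover the other positions by the periods $(s,\lambda s]$ for $s=m,\lambda m,\lambda^2m,\dots$.

Fix a period, and let $T=T_\ell(r_1,\dots,r_s)$. By Lemma 10, the expected number of its bids above $T$ is at most $\lambda s\ell/(s+1)\le m$. Any other bid in the period that exceeds its price lies in $(2^{-17}T,T]$. This range meets at most 18 intervals of the form $(p,2p]$.

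Each such interval holds at most $m$ bids that exceed their prices, because $T_m^\uparrow\ge2p$ after $m$ of them. So a period contributes at most $19m$ in expectation, and the expected load is at most $\Lambda$. The sale therefore stays open throughout with probability at least $3/4$.

**Revenue.** Call $p$ *good* if $\nu(p)\ge100\ell$ and $\nu(2^{17}p)\le\ell/100$. A level failing the first condition has $f_m(p)\le(100/512)^2f_\ell(p)$. A level failing the second has $f_m(p)\le1\le10^4f_\ell(2^{17}p)$. Each type contributes at most $\Phi_\ell/8$ to $\Phi_m$. So the good levels contribute at least $\Phi_m-\Phi_\ell/4$.

Fix a good level $p$. Lemma 2 and Chebyshev's inequality give $\Pr[N_p<\nu(p)/2]\le1/50$. Markov's inequality for the hits outside a longest row gives
$$\Pr[N_{2^{17}p}\ge\ell]\le\frac{\ell/100}{\ell-1}\le\frac1{50}.$$
With probability at least $1/2$, neither event occurs and the sale stays open.

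In that case, consider the $j$-th bid above $p$, for $\ell<j\le\min\{N_p,m\}$. It faces $T_m^\uparrow\le p$ and $p<T_\ell\le2^{17}p$, so its price lies in $(2^{-17}p,p]$. The number of these bids is at least
$$\min\{\nu(p)/2,m\}-\ell\ \ge\ \min\{\nu(p),m\}/4\ \ge\ mf_m(p)/4.$$
Thus $S(2^{-17}p)\ge qmf_m(p)/8$. Summing over the good levels in (2) completes the proof. ∎

We now chain bands so that the subtracted terms cancel.

> **Mechanism $M_{\rm multi}$.** Let $\sigma=\min\{k,L\}$. If $\sigma<2^{64}$, run $M_A(k,\xi_0)$. Otherwise:
>
> 1. Let $g$ be the largest power of two that is at most $(\log\sigma)/4$. Put $g_j=g/2^j$, and define $J$ by $g_J=8$.
> 2. Let $m_0$ be the largest power of two that is at most $k$. Put $m_{j+1}=m_j/2^{g_j}$ for $0\le j<J$.
> 3. For each $j<J$, run $M_B(m_j,m_{j+1})$ with probability $2^{-j-1}$. With the remaining probability $2^{-J}$, run $M_A(m_J,\xi_0)$.

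**Theorem 16.** *Under Assumptions 1 and 2, for $2\le k<n$ and heterogeneous discounts, $M_{\rm multi}$ is truthful and $O\big(L/\log(1+\min\{k,L\})\big)$-competitive.*

*Proof.* Truthfulness is Lemma 9. If $\sigma<2^{64}$, the ratio $O(L)$ suffices. Suppose $\sigma\ge2^{64}$. Since $\sum_jg_j\le2g$, every $m_j$ is at least $k/(2\sqrt\sigma)\ge2$. Also $m_j/m_{j+1}\ge2^{16}$. So all the bands are admissible, and $\log(2n/m_j)=O(L)$.

For each $j\le J$, component $j$ therefore has parameter $\Lambda_j=O(m_jL/g_j)$. Its rate $q_j$ satisfies
$$q_jm_j=\Omega\big(\min\{m_j,\ kg_j/L\}\big)=\Omega(kg_j/L),$$
because $m_j\ge k/(2\sqrt L)$ and $g_j\le(\log L)/4\le\sqrt L/2$. Lemmas 13 and 15 now give
$$\mathrm{Rev}=\Omega\Big(\frac{kg}L\Big)\Big[\sum_{j<J}4^{-j}\Big(\Phi_{m_j}-\frac{\Phi_{m_{j+1}}}4\Big)^++4^{-J}\Phi_{m_J}\Big].$$
Dropping the positive parts makes the bracket telescope to $\Phi_{m_0}\ge\Phi_k$. By Lemma 11, $\mathrm{Rev}=\Omega(g\,\mathrm{Vic}/L)$, and $g=\Theta(\log\sigma)$. ∎

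This completes the proof of Theorem 1.

## 6 Discussion and Conclusion

We determined the optimal revenue ratio, up to constants, for every number of copies when the discount is unknown and Assumptions 1 and 2 hold. The mechanisms need no discount classes and no bound on the values. The lower bounds hold against an oblivious adversary and already for $B=1$.

Consumer sovereignty, which [1] also asks for, costs only a factor of two. With probability $1/2$, give a free copy to a uniformly random position instead of running the mechanism.

Several questions remain. First, our constants are large, and we have not optimized them. Second, the mechanisms are truthful in expectation over their coins, and we have not treated truthfulness for every coin outcome. Third, Theorems 6 and 7 use the delay constraint for arbitrary bids of the others, so weaker incentive requirements may allow better ratios. Finally, Proposition 5 rules out arbitrary unknown non-monotone discounts for one copy, but it leaves room for values that rise by a bounded amount before they fall.
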